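# Optimal and adaptive rates for splitting orders across liquidity pools: a pathwise approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who divides an order among dark pools sees only the executed quantities. Laruelle, Lehalle and Pagès proved that a stochastic Lagrangian algorithm learns the optimal allocation when the inputs average at a rate $n^{-\alpha}$, but gave no rate of convergence in this setting. We determine the rate. A deterministic inequality, valid for all inputs and all limit laws, shows that the error is $O(n^{-\alpha})$ at a regular optimum and, with a suitable step, $O(n^{-\alpha/q})$ at an optimum degenerate of order $q$. These orders are optimal in a local two-point sense, even with uncensored data. We then construct a variant with no tuning parameter. It attains the optimal accuracy for every law, up to a factor $\log n$ in the averaging error and an additive term $1/n$. Finally, we show that the logarithm is necessary: exactly for guarantees based on recent inputs, and up to $\log\log n$ for guarantees based on the whole past.

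*AMS classification:* 62L20, secondary: 91B32, 62P05.

## 1 Introduction

A large order can be shared among several venues that trade the same security. When these venues are dark pools, their liquidity is hidden. A completely filled request does not reveal how much more was available, so the allocation has to be learned from censored data. These data are dependent, and often stationary only over short periods.

Laruelle, Lehalle and Pagès [15] proposed a recursive Lagrangian procedure for this problem. Their main result (Theorem 5.1 of the arXiv text) is its almost sure convergence when empirical means of the inputs converge at a rate $n^{-\alpha}$, with no Markov assumption. It requires a unique interior optimum, continuous liquidity distributions, a support condition and $L^2$ bounds. Its extension [16] is also a convergence theorem. A rate is given in [15] only for i.i.d. inputs.

Rates are known in neighbouring settings. They have been obtained for scalar recursions driven by low-discrepancy sequences [14], for quasi-stochastic approximation with regular vector fields [2], and under probabilistic dependence conditions [7, 17]. The criteria of [4] bear on the noise along the trajectory. Here that noise depends discontinuously on the iterates, and controlling it is the main difficulty. For dark pools, [10] treats i.i.d. liquidity and [1] bounds the adversarial regret, which does not control the current allocation. The closest adaptive results concern independent gradient noise. Zhu, Chatterjee, Duchi and Lafferty [20] attain a local modulus of continuity up to logarithms in dimension one. Fontaine, Mannor and Perchet [9] obtain adaptive regret bounds for smooth separable problems.

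We measure the inputs by their discrepancy $\Delta$ and the limit law by a modulus $\omega$, of the kind used in [3, 5, 20]. With uncensored data, the best possible accuracy is $\omega(\Delta/n)$, up to constants inside and outside $\omega$. For censored data we prove the following.

- The Lagrangian procedure, projected on the simplex, satisfies a finite-time bound with no assumption on the inputs (Theorem 3.1). This gives convergence without the interiority, continuity, support and $L^2$ conditions. When the averaging rate is uniform in the allocation level, it gives optimal rates (Theorem 4.1). The rates also hold for the original procedure whenever the theorem of [15] applies.
- A self-tuned procedure has error $O\big(\omega(C\Delta\log n/n)+1/n\big)$ at every time, for all laws simultaneously (Theorem 5.1).
- The logarithm cannot be removed (Theorem 5.2), although it disappears if a bound on $\Delta$ is known beforehand (Proposition 5.1).

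Section 2 sets up the model and the uncensored benchmark. Sections 3 and 4 study the Lagrangian procedure, Section 5 treats adaptation, and Section 6 lists what remains open. The lemma behind both algorithms is proved in the Appendix.

**Notations.**

- $N\ge2$ and $\mathcal P_N=\{r\in\mathbb R_+^N:\sum_i r_i=1\}$. The Euclidean projection on $\mathcal P_N$ is $\Pi$, and $\mathbf 1^\perp=\{u:\sum_iu_i=0\}$.
- $|u|$ and $|u|_1$ are the Euclidean and $\ell^1$ norms, and $\|u\|=\max_iu_i-\min_iu_i$. The simplex has $\|\cdot\|$-diameter $2$. For $u\in\mathbf 1^\perp$,
$$\max_i|u_i|\le\|u\|,\qquad \max_iu_i\ge\|u\|/N,\qquad\min_iu_i\le-\|u\|/N.\tag{1.1}$$

## 2 The execution model and its intrinsic accuracy

### 2.1 Static description

We use the model of [15]. An order has volume $V>0$, and pool $i$ offers a quantity $D_i\ge0$ with rebate $\rho_i>0$. Put $\underline\rho=\min_i\rho_i$ and $\bar\rho=\max_i\rho_i$. The law $\nu$ of $(V,D_1,\dots,D_N)$ is only assumed to satisfy $\mathbb EV<\infty$. The mean saving of an allocation $r\in\mathcal P_N$ is
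$$\Phi(r)=\sum_i\rho_i\,\mathbb E\min(r_iV,D_i)=\sum_i\int_0^{r_i}G_i(u)\,du,\qquad G_i(u)=\rho_i\,\mathbb E\big(V\mathbf 1_{\{uV\le D_i\}}\big).$$
Each $G_i$ is non-increasing and left-continuous. Moving a small amount from pool $j$ to pool $i$ shows that every maximizer $r$ of $\Phi$ satisfies
$$G_i(r_i+)\le G_j(r_j)\qquad\text{if } i\ne j \text{ and } r_j>0.\tag{2.1}$$

Fix a maximizer $r^*$. For $\delta>0$ and $\varepsilon\ge0$, define
$$\kappa(\delta)=\min\{G_j(r_j^*-\delta)-G_i(r_i^*+\delta):\ i\ne j,\ r_j^*\ge\delta\},\qquad \omega(\varepsilon)=\sup\{\delta>0:\kappa(\delta)\le\varepsilon\},$$
with $\min\emptyset=+\infty$ and $\sup\emptyset=0$.

**Lemma 2.1.** *(a) The function $\kappa$ is non-negative and non-decreasing. It is positive if the maximizer is unique.*

*(b) If $r\in\mathcal P_N$ and $\Phi(r^*)-\Phi(r)\le\varepsilon|r-r^*|_1$, then $\|r-r^*\|\le2N\omega(2N^2\varepsilon)$.*

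**Remark.** If $\kappa(\delta)\asymp\delta^q$ near $0$, then $\omega(\varepsilon)\asymp\varepsilon^{1/q}$. An interior optimum with all $G_i'(r_i^*)<0$ has $q=1$. If $\nu$ has finite support and a unique maximizer, then $\kappa$ takes finitely many positive values, so $\omega$ vanishes near $0$.

**Proof.** (a) The first assertion follows from (2.1) and the monotonicity of the $G_i$. If a pair $(i,j)$ gives $\kappa(\delta)=0$, moving $\delta$ from $j$ to $i$ does not decrease $\Phi$, so there is a second maximizer.

(b) Let $\lambda^*=\min\{G_l(r_l^*):r^*_l>0\}$. By (2.1), $G_l\le\lambda^*$ on $(r_l^*,1]$ and $G_l\ge\lambda^*$ on $[0,r_l^*)$. Hence all the terms of
$$\Phi(r^*)-\Phi(r)=\sum_l\int_{r_l^*}^{r_l}(\lambda^*-G_l(u))\,du$$
are non-negative. Suppose $\delta=\|r-r^*\|/(2N)>0$. By (1.1) there are $i,j$ with $r_i\ge r_i^*+2\delta$ and $r_j\le r_j^*-2\delta$. Their two terms add up to at least $\delta\kappa(\delta)$. As $|r-r^*|_1\le2N^2\delta$, we obtain $\kappa(\delta)\le2N^2\varepsilon$. ∎

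### 2.2 The input sequence

Let $(V^k,D_1^k,\dots,D_N^k)_{k\ge1}$ be any sequence in $(0,\infty)\times\mathbb R_+^N$, and set $g_i^k(u)=\rho_iV^k\mathbf 1_{\{uV^k\le D_i^k\}}$. Its *discrepancy* from $\nu$ on $(m,n]$ is
$$\Delta(m,n)=\max_{J}\ \max_i\ \sup_{u\in[0,1]}\Big|\sum_{k\in J}\big(g_i^k(u)-G_i(u)\big)\Big|,$$
where $J$ runs over the integer intervals contained in $(m,n]$. For $\alpha\in(0,1]$, averaging at rate $n^{-\alpha}$ means
$$(ERG)_\alpha\ \equiv\ \Delta(0,n)=O(n^{1-\alpha}).$$

A *procedure* is a deterministic rule that chooses $r^n\in\mathcal P_N$, to be used at time $n+1$, from the volumes $V^k$ and the fills $\min(r_i^{k-1}V^k,D_i^k)$, $k\le n$. In particular it knows $g_i^k(r_i^{k-1})$. Its error is $e_n=\|r^n-r^*\|$. All our results are deterministic, and apply path by path to random inputs.

**Example.** Let the inputs be stationary and geometrically strongly mixing, and let $V$ have all its moments, as in the exponential Ornstein–Uhlenbeck model of [15]. Then $(ERG)_\alpha$ holds almost surely for every $\alpha<1/2$. Indeed, centred sums of length at most $n$ of functions bounded by $\bar\rho V$ have $2p$-th moments at most $C_pn^p$ [19, Chapter 2]. By monotonicity in $u$, the discrepancy is controlled, up to $O(1)$, by $O(n^2)$ such sums. Markov's inequality with large $p$ and the Borel–Cantelli lemma give the claim.

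### 2.3 The uncensored benchmark

**Proposition 2.1.** *(a) Any maximizer $\hat r$ of $r\mapsto\sum_{k\le n}\sum_i\rho_i\min(r_iV^k,D_i^k)$ satisfies $\|\hat r-r^*\|\le2N\omega(2N^2\Delta(0,n)/n)$.*

*(b) Let $0<\varepsilon\le\underline\rho\,\mathbb EV/2$ and $0<\delta<\omega(\varepsilon)$. There is a law $\tilde\nu$ such that $\max_i\sup_{[0,1]}|\tilde G_i-G_i|\le2\varepsilon\bar\rho/\underline\rho$ and all its maximizers $\tilde r$ satisfy $\|\tilde r-r^*\|\ge\delta$.*

**Interpretation.** Take $\varepsilon=\underline\rho\,d/(2\bar\rho n)$. Inputs with discrepancy at most $d$ from $\nu$ on $(0,n]$ have discrepancy at most $2d$ from $\tilde\nu$. No estimator, even one that sees every $D_i^k$, has error below $\delta/2$ for both laws. This two-point optimality is the one meant throughout the paper.

**Proof.** (a) The difference between $\Phi$ and the empirical objective divided by $n$ is $\Delta(0,n)/n$-Lipschitz for $|\cdot|_1$. Apply Lemma 2.1(b).

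(b) We have $\kappa(\delta)\le\varepsilon$. Let $(i,j)$ attain the minimum and put $t=2\varepsilon/(\underline\rho\,\mathbb EV)$. Define $\tilde\nu$ as $(1-t)\nu$ plus a mass $t$ at the point where $V=D_i=\mathbb EV$ and $D_l=0$ for $l\ne i$. If $\|r-r^*\|<\delta$, then $r_i<r_i^*+\delta$ and $r_j>r_j^*-\delta\ge0$. Thus
$$\tilde G_i(r_i+)-\tilde G_j(r_j)\ge-(1-t)\varepsilon+t\rho_i\mathbb EV>0,$$
and $r$ violates (2.1) for $\tilde\nu$. ∎

## 3 The Lagrangian algorithm: a pathwise inequality

Given positive non-increasing steps $\gamma_n$ and $r^0\in\mathcal P_N$, consider
$$r^n=\Pi\Big(r^{n-1}+\gamma_n\big(g_i^n(r_i^{n-1})\big)_{1\le i\le N}\Big).\tag{3.1}$$
The procedure of [15] projects on the hyperplane $\sum_ir_i=1$ instead, and adds restoring terms outside $\mathcal P_N$. Each of its steps that starts and ends in $\mathcal P_N$ satisfies (3.1).

Write $\Gamma_{m,n}=\sum_{k=m+1}^n\gamma_k$. Abel summation gives, for all $i$ and $u\in[0,1]$,
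$$\max_{m<k\le n}\Big|\sum_{l=m+1}^k\gamma_l\big(g_i^l(u)-G_i(u)\big)\Big|\le\gamma_{m+1}\Delta(m,n).\tag{3.2}$$

**Theorem 3.1.** *For every input sequence, law $\nu$ and maximizer $r^*$, all $0\le m<n$ and all $\delta>0$, the procedure (3.1) satisfies*
$$e_n\le\max\big\{e_m-\kappa(\delta)\Gamma_{m,n},\ N\delta\big\}+5N\gamma_{m+1}\big(\Delta(m,n)+\bar\rho\,\mathbb EV\big).\tag{3.3}$$
*The supremum defining $\Delta(m,n)$ may be restricted here to the levels $u\in\{0,r_i^*-\delta,r_i^*+\delta\}\cap[0,1]$.*

**Remark.** The discrepancy enters the error linearly, and no sum of squared steps appears. The optimal rates rest on these two features.

**Proof.** We apply Lemma A.1 with $s_i^k=\gamma_kg_i^k(r_i^{k-1})$. Let $w_i^k$ and $z_i^k$ be the sums in (3.2) at $u=r_i^*+\delta$ and $u=r_i^*-\delta$ respectively, or $0$ when the level lies outside $[0,1]$. They are bounded by $W=\gamma_{m+1}\Delta(m,n)$. Since $0\le g_i^k\le g_i^k(0)$, we have
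$$\|s^k\|\le B:=\gamma_{m+1}\big(\Delta(m,n)+\bar\rho\,\mathbb EV\big).$$
If $r_i^{k-1}\ge r_i^*+\delta$ and $r_j^{k-1}\le r_j^*-\delta$, monotonicity gives
$$s_i^k-s_j^k\le\gamma_k\big(g_i^k(r_i^*+\delta)-g_j^k(r_j^*-\delta)\big)\le-\gamma_k\kappa(\delta)+(w_i^k-w_i^{k-1})-(z_j^k-z_j^{k-1}).$$
So we may take $\eta_k=\gamma_k\kappa(\delta)$. If $\kappa(\delta)=\infty$, no such pair exists and $\eta_k$ may be arbitrarily large. Finally $NB+(2N+4)W\le5NB$. ∎

## 4 The $(ERG)$ setting: rates of convergence

In this section the maximizer $r^*$ is unique. It may lie on the boundary, and $\nu$ may have atoms.

**Theorem 4.1.** *Run (3.1) with $\gamma_n=cn^{-\beta}$, where $c>0$ and $0<\beta\le1$.*

*(a) If $\sum_{k\le n}(g_i^k(u)-G_i(u))=o(n^\beta)$ for each fixed $i$ and $u\in[0,1]$, then $r^n\to r^*$.*

*(b) Assume $(ERG)_\alpha$, and $\kappa(\delta)\ge a\delta^q$ on some interval $(0,\delta_0]$, with $a>0$ and $q\ge1$. Let $1-\alpha<\beta\le1-\alpha+\alpha/q$. If $q=\beta=1$, assume also $c\ge16N/a$. Then*
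$$e_n=O(n^{1-\alpha-\beta}).$$
*In particular, $\beta=1-\alpha+\alpha/q$ gives $e_n=O(n^{-\alpha/q})$.*

*(c) Assume $(ERG)_\alpha$, that $r^*$ is interior, and that each $G_i$ has a derivative $-a_i<0$ at $r_i^*$. Put $\lambda_{\min}=\min\{\sum_ia_iu_i^2:u\in\mathbf 1^\perp,\ |u|=1\}$. If $\beta=1$ and $c>\alpha/\lambda_{\min}$, then $e_n=O(n^{-\alpha})$.*

**Comments.**

- When $\kappa(\delta)\asymp\delta^q$, the rate $n^{-\alpha/q}$ matches Proposition 2.1. For $\alpha=1/2$, the condition on $c$ in (c) is that of the i.i.d. central limit theorem of [15].
- The step condition $\sum_n n^{1-\alpha}\gamma_n^2<\infty$ of [15, 16] amounts to $\beta>1-\alpha/2$, whereas (a) allows $\beta>1-\alpha$.
- When the procedure of [15] converges to an interior point, it eventually satisfies (3.1). The rates (b) and (c) therefore hold for it too.
- Pointwise averaging alone gives no rate in our setting. Take $N=2$, $\rho=(2,1)$, $V^k=D_2^k=1$ and $D_1^k=\frac12+t_k$, where $t_k\in(0,\frac12)$ decreases to $0$ arbitrarily slowly. With $\nu$ the Dirac mass at $(1,\frac12,1)$, each sum in (a) is bounded. Yet $r_1^{k-1}>\frac12+t_k$ infinitely often, since otherwise $r_1$ would eventually increase by $\gamma_k/2$ at every step.

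**Proof.** (a) Fix $\delta>0$. By Lemma 2.1, $\kappa(\delta)>0$. Choose $K$ so large that $m=\lfloor n/K\rfloor$ satisfies $\kappa(\delta)\Gamma_{m,n}\ge2$ for large $n$. Theorem 3.1 uses finitely many levels, so it gives $e_n\le N\delta+o(1)$.

(b) Put $\xi=\alpha+\beta-1\in(0,\alpha/q]$. For $2m\le n\le4m$ we have $\Gamma_{m,n}\ge cm^{1-\beta}/2$, and the last term of (3.3) is at most $C_0m^{-\xi}$ for some constant $C_0$.

Let $K=8N\delta_0m_0^\xi$. Choose $m_0$ so large that
$$e_{m_0}\le8N\delta_0,\qquad K\ge8C_0,\qquad acK^{q-1}m_0^{\alpha-q\xi}\ge2(8N)^q.$$
The first condition can be met by (a). The left side of the third tends to infinity with $m_0$ unless $q=\beta=1$, in which case it is our assumption on $c$.

Suppose that $m\ge m_0$ and $e_m\le R:=Km^{-\xi}$. Take $\delta=R/(8N)\le\delta_0$. The third condition gives $\kappa(\delta)\Gamma_{m,n}\ge R$ for $2m\le n\le4m$. Hence
$$e_n\le R/8+C_0m^{-\xi}\le R/4\le Kn^{-\xi}.$$
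Induction along $m=2^lm_0$ proves (b).

(c) By (a), $u^k=r^k-r^*$ tends to $0$. For large $k$ all coordinates of $r^k$ are positive, so $\Pi$ only subtracts the mean of the increment. By (2.1), the $G_i(r_i^*)$ have a common value. Define
$$(Au)_i=a_iu_i-\frac1N\sum_ja_ju_j.$$
On $\mathbf 1^\perp$ this operator is symmetric, with least eigenvalue $\lambda_{\min}$.

Fix a small $\eta>0$, and let $m'=\lfloor(1+\eta)m\rfloor$ and $\vartheta=\max_{m\le k\le m'}|u^k-u^m|$. For $m<k\le m'$, the value $g_i^k(r_i^{k-1})$ lies between $g_i^k(r_i^m+\vartheta)$ and $g_i^k(r_i^m-\vartheta)$. For large $m$ both levels belong to $(0,1)$. Apply (3.2) at these levels and expand $G_i$ at $r_i^*$. For $m<n\le m'$, this gives
$$|u^n-u^m+\Gamma_{m,n}Au^m|\le C\eta\vartheta+o(|u^m|)+Cm^{-\alpha}\qquad(m\to\infty),\tag{4.1}$$
where $C$ denotes constants independent of $\eta$ and $m$.

Since $\Gamma_{m,n}\le c\eta$, taking the maximum over $n$ yields $\vartheta\le C(\eta|u^m|+m^{-\alpha})$ for small $\eta$ and large $m$. Insert this in (4.1) and use $\Gamma_{m,m'}\to c\log(1+\eta)$:
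$$(m')^\alpha|u^{m'}|\le\big(1-(c\lambda_{\min}-\alpha)\eta+C\eta^2+o(1)\big)\,m^\alpha|u^m|+C.$$
For small $\eta$, the factor is eventually below a constant smaller than $1$. So $m^\alpha|u^m|$ is bounded along the iterates of $m\mapsto m'$. The bound on $\vartheta$ covers the intermediate times. ∎

The last term of (3.3) is actually attained, whatever the shape of $\Phi$ at an interior optimum.

**Proposition 4.1.** *Let $r^*$ be interior, $0<\alpha<1$, and let $(n_l)$ be positive integers with $n_{l+1}\ge2n_l$. Any sequence satisfying $(ERG)_\alpha$ can be changed into another such sequence on which (3.1) satisfies, for large $l$,*
$$\max_{n_l/2\le n\le n_l}e_n\ge\min\Big\{\min_ir_i^*,\ \tfrac14\rho_1\gamma_{n_l}\lfloor n_l^{1-\alpha}\rfloor\Big\}.$$

**Remark.** The exponents in Theorem 4.1 are therefore exact in this case. Moreover, $\sum_n\gamma_n=\infty$ forces $\gamma_n\ge1/(n\log^2n)$ infinitely often. So no such step sequence guarantees an error $o(n^{-\alpha}/\log^2n)$, even when $\omega$ vanishes near $0$.

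**Proof.** For large $l$, replace the $\lfloor n_l^{1-\alpha}\rfloor$ inputs ending at time $n_l$ by $V=D_1=1$ and $D_j=0$ for $j>1$. This alters the partial sums by $O(n_l^{1-\alpha})$. As $n_l$ grows at least geometrically, $(ERG)_\alpha$ is preserved.

Consider the iterates from the start to the end of this stretch. If one of them has a zero coordinate, its error is at least $\min_ir_i^*$. Otherwise each step increases $r_1$ by $\gamma_k\rho_1(1-1/N)\ge\gamma_{n_l}\rho_1/2$, and the bound holds at one of the two endpoints. ∎

## 5 An alternative procedure with a self-tuned step

The best step in Theorem 4.1 depends on $\alpha$ and $\nu$, which are unknown. We now replace the marginal gains by their ranks and let the observed displacement set the step. Sign tests on logarithmically many blocks appear in [20], and sign-based allocation dynamics in [6]. Adjusting a step from observed progress goes back at least to [11, 18].

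### 5.1 Design and accuracy

*Epoch $p$* is the time interval $(2^p,2^{p+1}]$. Put $K_p=16N^2(2p+4)$, and let $p_0$ be the first positive integer with $2^{p_0}\ge K_{p_0}$. Each epoch $p\ge p_0$ is cut into $K_p$ consecutive *blocks* of length at least $2^p/(2K_p)$. These are grouped into $2p+4$ *stages* of $16N^2$ blocks.

The state is an allocation $x$ and a radius $R$. Until time $2^{p_0}$, $x$ is uniform and $R=1$. Afterwards the following rules apply.

1. Use $x$ throughout a block, and compute the average $\hat g_i$ of $g_i^k(x_i)$ over the block.
2. At the end of the block, let $\pi_i\in\{1,\dots,N\}$ be the rank of $\hat g_i$ in increasing order, with ties broken by index. Replace $x$ by $\Pi\big(x+\frac{R}{16N^2}\pi\big)$.
3. At the end of a stage of epoch $p$, double $R$ if the $\|\cdot\|$-distance between the initial and final allocations of the stage is at least $R$. Otherwise replace $R$ by $\max(R/2,2^{-p})$; we call this a *contraction*.

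Like (3.1), this procedure only needs the volumes and the indicators of complete execution.

**Theorem 5.1.** *For every input sequence, law $\nu$ and maximizer $r^*$, and every $n\ge2^{p_0+1}$,*
$$e_n\le3N\,\omega\Big(512N^2\log_2(4n)\,\frac{\Delta(\lfloor n/4\rfloor,n)}{n}\Big)+\frac1n.\tag{5.1}$$

**Remarks.**

- Under $(ERG)_\alpha$, if $\kappa(\delta)\ge a\delta^q$ near $0$ for some $q>0$, then $e_n=O\big((n^{-\alpha}\log n)^{1/q}+1/n\big)$.
- If $\nu$ has finite support and a unique maximizer, and $\Delta(0,n)=o(n/\log n)$, then $e_n\le1/n$ eventually. By Proposition 4.1, no non-summable step sequence ensures this for (3.1).
- The first quarter of the inputs is arbitrary, and $\nu$ may be chosen anew for each $n$. The bound therefore also covers changes of regime.

**Proof.** Let $2^p\le n<2^{p+1}$. Denote by $\varepsilon$ the argument of $\omega$ in (5.1), and put $b=N\omega(\varepsilon)$. We consider only the blocks of epochs $p-1$ and $p$ completed by time $n$.

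*Step 1 (one stage).* These blocks lie in $(n/4,n]$ and have length at least $n/(8K_p)$. Hence $|\hat g_i-G_i(x_i)|\le\varepsilon/2$ on each of them.

Let $\delta>\omega(\varepsilon)$. If $x_i\ge r_i^*+\delta$ and $x_j\le r_j^*-\delta$, then $\hat g_j-\hat g_i\ge\kappa(\delta)-\varepsilon>0$, so $\pi_i-\pi_j\le-1$. Lemma A.1 applies to the block updates within a stage, with $W=0$, $\eta_k=R/(16N^2)$ and $B=R/(16N)$.

Let $e$ and $e'$ be the errors at the start and end of the stage. Letting $\delta\downarrow\omega(\varepsilon)$, we get
$$e'\le\max\{e-R,\ b+R/16\},\tag{5.2}$$
and all errors during the stage are at most $\max\{e,\ b+R/16\}$.

*Step 2 (an invariant).* Call the state *locked* if $e\le b+R/4$. The next radius $R'$ is always at least $R/2$, so the next state is locked as soon as $e'\le b+R/16$. By (5.2), this happens in two cases:

- the stage ends in a contraction, because then $e-e'<R$;
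- the stage starts locked, because then $e-R\le b$.

Thus all states after a contraction are locked.

If a locked state has $R>4b$, the displacement is at most $e+e'\le2b+5R/16<R$, and a contraction follows. If $R\le4b$, then $R'\le8b$. So a locked stage of epoch $l$ satisfies
$$R'\le\max\{R/2,\ 8b,\ 2^{-l}\}.\tag{5.3}$$

*Step 3 (counting stages).* A doubling requires $R\le2$, so $R$ is a power of two in $[2^{-l},4]$ throughout epoch $l$. Take $l=p-1$. One of the first $l+3$ stages of this epoch is a contraction, after which $R\le2$. At least $l+1$ stages remain. By (5.3), the epoch ends in a locked state with $R\le\max\{8b,2^{-(p-1)}\}$.

Both properties persist in epoch $p$ up to time $n$. The last assertion of Step 1 then gives
$$e_n\le b+R/4\le3b+2^{-p-1}\le3b+1/n.\qquad∎$$

### 5.2 The logarithm is necessary

**Theorem 5.2.** *Let $N=2$, $\rho_1=\rho_2=1$ and $V\equiv1$. Let $C\ge1$, and let $L_k\ge1$ be non-decreasing. Suppose that there are a procedure and a time $k_0$ such that*
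$$e_k\le C\,\omega\big(L_k\Delta(m_k,k)/k\big)+C/k\tag{5.4}$$
*for all $k\ge k_0$, all input sequences and all laws with a unique maximizer.*

*(a) If $m_k=\lfloor k/4\rfloor$, then $\liminf_kL_k/\log k>0$.*

*(b) If $m_k=0$, then $\liminf_kL_k\log\log k/\log k>0$.*

**Interpretation.** To move from one end of the simplex to the other, the procedure must cross about $\log n$ scales. At each scale, censoring may hide the end of a pool's liquidity, and (5.4) forces the procedure to wait until this is ruled out.

**Proof.** Fix a large $n$ and put $L=L_{n^2}$. By monotonicity of $(L_k)$, it suffices to bound $L$ from below, and we may assume $L\le\log n$. We only use (5.4) at times in $[\sqrt n,n^2]$, where $L_k$ can be replaced by $L$. In both cases $\Delta(m_k,k)\le\Delta(0,k)$. Write $x_k=r_1^k$, so that $e_k=2|x_k-r_1^*|$.

Let $Q=\lceil8L\rceil$ and $\sigma=1/Q$. For $0<d\le1/2$, consider the following laws of $(D_1,D_2)$.

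| Law | With probability $\sigma$ | Otherwise | $r_1^*$ | Modulus |
|---|---|---|---|---|
| $\nu_-$ | $(0,1)$ | $(1,1)$ | $0$ | $\omega(\varepsilon)=0$ for $\varepsilon<\sigma$ |
| $\nu_+$ | $(1,0)$ | $(1,1)$ | $1$ | $\omega(\varepsilon)=0$ for $\varepsilon<\sigma$ |
| $\nu_d$ | $(d,0)$ | $(d,1)$ | $d$ | $\omega(1/2)\le d$ |

The last column holds because $\kappa\ge\sigma$ for $\nu_\pm$, and $\kappa(\delta)\ge1-\sigma$ for $\nu_d$ when $\delta>d$.

Define a *reference sequence*. The input at time $k$ is $(1,1)$ unless $Q$ divides $k$. In that case it is $(0,1)$ if $k\le n$, and $(1,0)$ if $k>n$. From now on, $(x_k)$ is the output of the procedure on this sequence.

*Step 1 (start near $0$).* Up to time $n$, the discrepancy from $\nu_-$ is at most $1$. As $L/\sqrt n<\sigma$, (5.4) gives $x_k\le C/(2\sqrt n)$ for $\sqrt n\le k\le n$.

*Step 2 (end near $1$).* With respect to $\nu_+$, we have $\Delta(n,k)\le1$ and $\Delta(0,k)\le\sigma n+1\le2\sigma n$. Put $k^*=4n$ in case (a) and $k^*=\lceil3Ln\rceil$ in case (b). At time $k^*$ the argument of $\omega$ in (5.4) is smaller than $\sigma$, so $x_{k^*}>1/2$.

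Let $d_t=(2C)^t/\sqrt n$, and let $T$ be the largest $t$ with $d_t\le1/2$. Then $T-1\ge c_1\log n$, where $c_1>0$ depends only on $C$. For $1\le t\le T$, let $k_t$ be the first $k>n$ with $x_k>d_t$. We have $n<k_1\le\dots\le k_T\le k^*$.

*Step 3 (each scale takes time).* Fix $t<T$, and put $d=d_t$ and $k=k_{t+1}$. In the reference sequence, replace $D_1^l$ by $\min(D_1^l,d)$ at each time $l$ with $x_{l-1}\le d$. No fill changes, so by induction the procedure has the same output.

Compare the new sequence with $\nu_d$ on $(0,k]$. The discrepancy of pool 2 is at most $\sigma n+1$. For pool 1, we have $g_1^l=G_1$ unless $l\le n$ is a multiple of $Q$, or $x_{l-1}>d$. By Step 1, the latter occurs at most $\sqrt n+1+k-k_t$ times. For large $n$, therefore,
$$\Delta(0,k)\le\sigma n+\sqrt n+2+(k-k_t)\le\frac{k}{4L}+(k-k_t).$$
If $k-k_t\le k/(4L)$, the argument of $\omega$ in (5.4) is at most $1/2$. Then $x_k\le d+Cd/2+C/(2k)\le2Cd=d_{t+1}$, contrary to the definition of $k$. Hence $k_{t+1}\ge\big(1+\frac1{4L}\big)k_t$.

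*Step 4.* Since $\log\big(1+\frac1{4L}\big)\ge\frac1{5L}$, we obtain $c_1\log n\le5L\log(k^*/n)$. In case (a), $k^*/n=4$. In case (b), $k^*/n\le4L\le4\log n$. ∎

### 5.3 When the discrepancy is known

By Proposition 2.1(a), no logarithm is needed without censoring. None is needed under censoring either, if the discrepancy can be bounded in advance. The proof uses successive elimination, as in [8].

**Proposition 5.1.** *Let $(\bar\Delta_n)$ be positive and non-decreasing. There is a procedure, depending on $(\bar\Delta_n)$ but not on $\nu$, with the following property. If $\Delta(0,n)\le\bar\Delta_n$ for all $n$, then for $n\ge4N$ and every maximizer $r^*$,*
$$\Phi(r^*)-\Phi(r^n)\le16N\frac{\bar\Delta_n}{n}|r^n-r^*|_1,\qquad e_n\le2N\omega\big(32N^3\bar\Delta_n/n\big).$$

**Proof.** Start at the first epoch $p$ with $2^p\ge N$, with the candidate set $\mathcal A_p=\mathcal P_N$. Cut each epoch $p$ from then on into $N$ blocks of length at least $2^p/(2N)$. In block $i$, use a point of $\mathcal A_p$ whose $i$-th coordinate is maximal.

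The fills of this block determine $\rho_i\min(r_iV^k,D_i^k)$ for every $r\in\mathcal A_p$. Average these values over block $i$ and sum over $i$ to obtain $\hat\Phi(r)$. On $\mathcal A_p$, the function $\hat\Phi-\Phi$ is $\varepsilon_p$-Lipschitz for $|\cdot|_1$, where $\varepsilon_p=2N\bar\Delta_{2^{p+1}}/2^p$. Set
$$\mathcal A_{p+1}=\{r\in\mathcal A_p:\ \hat\Phi(r')-\hat\Phi(r)\le\varepsilon_p|r'-r|_1\text{ for all }r'\in\mathcal A_p\}.$$
By induction, these sets are compact and contain all maximizers of $\Phi$. Taking $r'=r^*$ shows that $\Phi(r^*)-\Phi(r)\le2\varepsilon_p|r-r^*|_1$ on $\mathcal A_{p+1}$.

For $2^{p+1}\le n<2^{p+2}$ we have $r^n\in\mathcal A_{p+1}$ and $\varepsilon_p\le8N\bar\Delta_n/n$. This gives the first bound, and Lemma 2.1(b) gives the second. ∎

## 6 Concluding remarks

For guarantees in terms of recent inputs, Theorems 5.1 and 5.2(a) identify the cost of adaptation as a factor of order $\log n$. For guarantees in terms of the whole past, a gap of $\log\log n$ remains. The lower bound concerns deterministic procedures and bounds that hold uniformly over laws and inputs.

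The dependence on $N$ has not been optimized. The constants of Section 5 were chosen to shorten the proofs, and we have not tested the procedures numerically.

## Appendix. A drift lemma for the span

Subtracting the accumulated noise from the iterates is a classical device [12, 13]. We combine it with the span $\|\cdot\|$, so that each coordinate only needs the noise at two fixed levels.

**Lemma A.1.** *Let $r^*,x^m\in\mathcal P_N$ and $\delta>0$. For $m<k\le n$, let $x^k=\Pi(x^{k-1}+s^k)$ with $\|s^k\|\le B$, and let $\eta_k\ge0$. Let $w^k,z^k\in[-W,W]^N$ for $m\le k\le n$, with $w^m=z^m=0$. Assume that, whenever $x_i^{k-1}\ge r_i^*+\delta$ and $x_j^{k-1}\le r_j^*-\delta$,*
$$s_i^k-s_j^k\le-\eta_k+(w_i^k-w_i^{k-1})-(z_j^k-z_j^{k-1}).\tag{A.1}$$
*Then*
$$\|x^n-r^*\|\le\max\Big\{\|x^m-r^*\|-\sum_{k=m+1}^n\eta_k+2W,\ \ N(\delta+B+2W)+4W\Big\}.$$

**Proof.** The projection has the form $x_i^k=(x_i^{k-1}+s_i^k-\mu_k)^+$. Since the coordinates sum to $1$, we have $\min_is_i^k\le\mu_k\le\max_is_i^k$. Hence $|x_i^k-x_i^{k-1}|\le B$ for all $i$. Moreover, for all $j$,
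$$x_i^k>0\ \Longrightarrow\ (x_i^k-x_i^{k-1})-(x_j^k-x_j^{k-1})\le s_i^k-s_j^k.\tag{A.2}$$

Put $u^k=x^k-r^*$ and
$$M_k=\max_i(u_i^k-w_i^k)-\min_j(u_j^k-z_j^k),\qquad \bar M=N(\delta+B+2W)+2W.$$
Then $M_m=\|u^m\|$ and $\big|M_k-\|u^k\|\big|\le2W$.

Suppose that $k>m$ and $M_k>\bar M$, and let $i,j$ attain the maximum and the minimum in $M_k$. By (1.1),
$$u_i^k\ge\|u^k\|/N-2W>\delta+B,\qquad u_j^k\le-\|u^k\|/N+2W<-\delta-B.$$
Thus $x_i^k>0$, $u_i^{k-1}>\delta$ and $u_j^{k-1}<-\delta$. Combining (A.2) and (A.1),
$$M_k\le(u_i^{k-1}-w_i^{k-1})-(u_j^{k-1}-z_j^{k-1})-\eta_k\le M_{k-1}-\eta_k.$$
So $M_k\le\max\{M_{k-1}-\eta_k,\bar M\}$ in all cases. By induction, $M_n\le\max\{M_m-\sum_k\eta_k,\bar M\}$. The lemma follows from $\|u^n\|\le M_n+2W$. ∎
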